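# When the Winner Stays, Meta-BayesElim Has Vanishing Error If and Only If It Does Not Overestimate the Prior Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study META-BAYESELIM on a chain of fixed-budget A/B tests in which each winner meets a fresh challenger. The algorithm has been run on this chain but not analysed, because its decisions shape the tasks from which it learns its prior. We show that its long-run regime is determined by the ratio $\kappa$ of the assumed prior variance to the true one. For every budget and noise level, the Lifelong Error tends to zero almost surely if $\kappa\le1$, and to a positive limit if $\kappa>1$. The correctly specified learner therefore sits exactly at a phase transition. For $\kappa\le 1$ we find the exact polynomial rates, and a second transition at $\kappa=1/2$, below which only finitely many switches are wrong. The best rate is always attained by a misspecified prior variance.

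## 1 Introduction

A team that runs A/B tests usually deploys the winner of one test and challenges it in the next. Since each test has a small budget, it is tempting to learn a prior from earlier tests.

The paper *Lifelong Best-Arm Identification with Misspecified Priors* [Anonymous, 2023] introduced META-BAYESELIM for this purpose. For independent tasks, it gives an error bound that approaches the known-prior bound when the variance ratio $\kappa=\sigma_0^2/\sigma_*^2$ equals one, with a penalty involving $(\kappa-1)^2$ otherwise. Its Section 5.3 simulates the algorithm on the winner-stays chain, where that theory does not apply, and reports good performance.

On this chain there is no fixed prior to learn. A learner that believes incumbents are good replaces them less readily. This changes the quality of the incumbents it sees, and hence its belief. We ask two questions about this loop:

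1. For which prior variances does it drive the error to zero?
2. How fast does it do so, and is the true variance the best choice?

We answer (1) with a likelihood-ratio bound for the chain under a fixed prior (Lemma 1). It shows that the loop has gain $1/\kappa$, and leads to a sharp threshold at $\kappa=1$ (Theorem 1). We answer (2) by computing the error exponents for all $\kappa\le1$ (Theorems 2 and 3). To our knowledge, these are the first guarantees for META-BAYESELIM on tasks generated by its own decisions.

**Notation** Tasks are indexed by $t$ and $u$, and $L_t=\sqrt{2\log t}$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, $h=\varphi/\bar\Phi$, and $\pi(f)=\int f\,d\pi$. The function $h$ is convex with $0<h'<1$ [Sampford, 1953]. Also $h(z)>z_+$, and $h(z)=z+(1+o(1))/z$ as $z\to\infty$. Positive constants $c,C$ depend only on the model parameters and may change between lines.

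## 2 Problem setting

**The winner-stays chain.** There are two families of treatments. The value of a treatment is Gaussian around the mean of its family, with variance $\sigma_*^2$. The two family means differ by $\Delta\ge0$. Task 1 compares one treatment from each family. After each task, the returned treatment keeps its value and becomes arm 1, the *incumbent*, as in the display of Section 5.3 of Anonymous [2023]. Arm 2, the *challenger*, is drawn afresh from the family of the eliminated treatment.

A task that returns the challenger is a *switch*, and $N_m$ counts the switches among the first $m$ tasks. A *reign* is a maximal run of tasks with the same incumbent.

Rewards are Gaussian with variance $\sigma^2>0$. With two arms and budget $n\ge2$, BAYESELIM pulls each arm $\lfloor n/2\rfloor$ times. We choose units so that $\sigma_*=1$, and put
$$\varepsilon=\frac{\sigma^2}{\lfloor n/2\rfloor\sigma_*^2},\qquad \kappa=\frac{\sigma_0^2}{\sigma_*^2}>0,\qquad \tau^2=2\varepsilon,\qquad s^2=1+\tau^2,\qquad \lambda=\frac{\varepsilon}{\kappa}=\frac{\tau^2}{2\kappa}.$$

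**Lifelong Error.** Let $\mathcal F_t$ be generated by everything that precedes task $t$, including the true value of its incumbent. Let $e_t$ be the conditional probability, given $\mathcal F_t$, that task $t$ returns the worse arm. The Lifelong Error on the chain is
$$\mathcal{LE}_m=\frac1m\sum_{t=1}^m e_t .$$
We use Lévy's extension of the Borel–Cantelli lemma several times. It states that a sum of adapted indicators and the sum of their conditional probabilities diverge together, and are then asymptotically equivalent. In particular, our results also hold for the realised fraction of mistakes.

## 3 META-BAYESELIM as a margin rule

The algorithm starts from any meta-prior $\mathcal N(\mu_q,\sigma_q^2I_2)$ with $\sigma_q>0$. Put $t_q=(\kappa+\varepsilon)/\sigma_q^2$, and let $\bar Y_t\in\mathbb R^2$ be the sample means in task $t$.

**Algorithm 1** META-BAYESELIM with two arms. At each task $t$:

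1. Set $\hat\mu_t=(t_q\mu_q+\sum_{u<t}\bar Y_u)/(t_q+t-1)$ and $\hat\sigma_t^2=(\kappa+\varepsilon)/(t_q+t-1)$.
2. Sample a prior mean $\mu_t\sim\mathcal N(\hat\mu_t,\hat\sigma_t^2I_2)$.
3. Return the arm with the larger posterior mean, that is, the larger $\bar Y_t^{(i)}+\lambda\mu_t^{(i)}$.

Let $X_t$ and $Y_t$ be the values of the incumbent and the challenger, both measured from the mean of the challenger's family. Define the *margin* $d_t=\lambda(\hat\mu_t^{(1)}-\hat\mu_t^{(2)})$. Then task $t$ is a switch exactly when
$$S_t:=Y_t+\xi_t+\zeta_t>X_t+d_t. \tag{1}$$
Here $Y_t\sim\mathcal N(0,1)$, the reward noise $\xi_t\sim\mathcal N(0,\tau^2)$ and the sampling noise $\zeta_t\sim\mathcal N(0,2\lambda^2\hat\sigma_t^2)$ are independent of each other and of $\mathcal F_t$. So $S_t$ has variance $s_t^2=s^2+O(1/t)$, and the switching probability is $q_t=\bar\Phi((X_t+d_t)/s_t)$.

After a switch, $X_{t+1}=Y_t\pm\Delta$, with signs alternating from one reign to the next. Otherwise $X_{t+1}=X_t$. The margin obeys
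$$(t_q+t-1)\,d_t=t_qd_1+\lambda\sum_{u<t}(X_u-Y_u-\xi_u). \tag{2}$$
A mistake requires a better challenger or a switch. Conversely, if $d_t\ge1$, a challenger in $(X_t,X_t+1]$ is rejected with probability at least $1/2$. Hence
$$\tfrac12\big(\bar\Phi(X_t)-\bar\Phi(X_t+1)\big)\mathbf 1\{d_t\ge1\}\le e_t\le\bar\Phi(X_t)+q_t. \tag{3}$$

## 4 Analysis

### 4.1 Main results

We begin with the *frozen chain*, in which $d_t\equiv d$ and $\zeta_t\equiv0$. This is BAYESELIM with a fixed prior. Its state is the value $x$ together with the sign of the reign.

**Lemma 1** *For each $d\in\mathbb R$, the frozen chain has a unique stationary law. Let $\pi_\pm$ be its sub-probability densities for the two signs, let $\pi=\pi_++\pi_-$, and let $H(d)$ be the mean of $\pi$. Let $\beta=\beta(d)$ be the unique solution of*
$$\beta=\frac2s\,h\Big(\frac{\beta+2d}{2s}\Big). \tag{4}$$

1. *$\beta$ is continuous and increasing, $\beta(d)>2d_+/\tau^2$, and $\beta(d)=2d/\tau^2+(2+o(1))/d$ as $d\to\infty$.*
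2. *The ratios $\rho_\pm(x)=\pi_\pm(x)/\varphi(x-\beta\mp\Delta)$ are nondecreasing, and $H(d)\ge\beta(d)$.*
3. *$\pi(x)\le\exp\big(C(1+d_+)-c(x-\beta)^2\big)$. In particular $H(d)=\beta(d)+O(\sqrt{1+d_+})$.*

*Both $H(d)$ and the stationary error probability $\mathcal E(d)>0$ are continuous in $d$.*

A fixed prior therefore always leaves an error floor. When the prior is learned, Eq. (2) moves the margin towards $\lambda H(d)\approx d/\kappa$. This suggests a threshold at $\kappa=1$, where the term $2/d$ in $\beta$ decides the outcome.

**Theorem 1** *For every $\varepsilon>0$, $\Delta\ge0$ and meta-prior, the following hold almost surely.*

- *If $\kappa>1$, then $d_t$ converges to a finite root $d_\infty$ of $\lambda H(d)=d$, and $\mathcal{LE}_m\to\mathcal E(d_\infty)\ge c>0$.*
- *If $\kappa\le1$, then $d_t\to\infty$ and $\mathcal{LE}_m\to0$.*

The rates involve the constant
$$a=\frac{s}{1+\lambda}=\frac{\kappa\sqrt{1+2\varepsilon}}{\kappa+\varepsilon}.$$

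**Theorem 2** *Let $1/2\le\kappa\le1$. Almost surely,*
$$\frac1m\sum_{t\le m}X_t\sim a\sqrt{2\log m},\qquad N_m=m^{\omega+o(1)},\qquad \mathcal{LE}_m=m^{-\gamma+o(1)},$$
*where*
$$\omega=\frac{(1+\varepsilon)(2\kappa-1)^2}{2(\kappa+\varepsilon)^2},\qquad \gamma=\frac{(1+2\varepsilon)\big(1-2(1-\kappa)^2\big)}{2(\kappa+\varepsilon)^2}.$$

**Theorem 3** *Let $\kappa<1/2$ and $r=1/(as)>1$. Almost surely, the ratio of the values of consecutive incumbents tends to $r$, only finitely many switches are wrong, and $N_m\sim\log\log m/(2\log r)$. The error exponent oscillates:*
$$\liminf_{m\to\infty}\frac{-\log\mathcal{LE}_m}{\log m}=a^2,\qquad \limsup_{m\to\infty}\frac{-\log\mathcal{LE}_m}{\log m}=\frac1{1+s^2(1-a^2)}.$$

The two directions of misspecification thus have very different effects. Any overestimate of the variance leaves an error floor, while a moderate underestimate improves on the true variance. Indeed, differentiating $\gamma$ shows that it is maximised at
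$$\kappa_{\rm opt}=1-\frac1{2(1+\varepsilon)},\qquad\text{where}\qquad\gamma=\frac{1+2\varepsilon}{1+4\varepsilon+2\varepsilon^2}.$$
Both exponents of Theorem 3 are below $1/s^2$, the value of $\gamma$ at $\kappa=1/2$. So $\kappa_{\rm opt}$ is the best choice overall. For large budgets ($\varepsilon\to0$), the exponent tends to $1/2$ with the true variance and to $1$ with $\kappa_{\rm opt}$.

**Remark 1** The floor is very low just above the threshold. As $\kappa\downarrow1$, it is at most $\exp\big(-(1+o(1))/(2\varepsilon(\kappa-1))\big)$; see Appendix A.3.

We prove Lemma 1 below and the theorems in Appendix A. The main obstacle there is that, for $\kappa\le1$, a single reign can last about as long as the whole past, so the chain does not stay close to equilibrium.

### 4.2 Proof of Lemma 1

The right side of (4) is a contraction in $\beta$ and is continuous and increasing in $d$. Item 1 follows from this and the properties of $h$.

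*Stationary law.* Put $q(x)=\bar\Phi((x+d)/s)$ and $\Lambda(x)=e^{px^2/2}$ with $s^{-2}<p<1$. The expected increment of $\Lambda$ in one step is at most $C-q(x)\Lambda(x)$, and $q\Lambda\to\infty$ as $|x|\to\infty$. The averaged laws of this Feller chain are therefore tight, and a stationary law exists. Every stationary law satisfies
$$q(x)\pi_\pm(x)=\varphi(x\mp\Delta)\int\bar\Phi\Big(\frac{x'+d-x\pm\Delta}{\tau}\Big)\pi_\mp(x')\,dx'. \tag{5}$$
Integrating gives $\pi_+(q)=\pi_-(q)=:1/D$. So the probability laws $\nu_\pm=Dq\pi_\pm$ are exchanged by the chain of successive reign values.

That chain moves by the random maps
$$x\mapsto\Psi(x+d)\pm\Delta,\qquad \Psi(z)=\tfrac1s\bar\Phi^{-1}\big(V\bar\Phi(z/s)\big)+\tfrac\tau sZ, \tag{6}$$
with $V$ uniform on $(0,1)$ and $Z$ an independent standard normal. To see this, first sample $S$ given $S>z$, and then $Y$ given $S$. If $w=\bar\Phi^{-1}(V\bar\Phi(y))$, then $dw/dy=h(y)/h(w)\in(0,1]$. Thus $\Psi$ is increasing and $s^{-2}$-Lipschitz. It follows that the pair $\nu_\pm$ is unique and attracts every initial law, and so $\pi$ is unique.

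*Monotone ratios.* Let $W\sim\mathcal N(\beta,1)$ and $\xi\sim\mathcal N(0,\tau^2)$ be independent. Eq. (5) reads
$$\rho_\pm(x)=R_\pm(x)\,\mathbb E\big[\rho_\mp(W\mp\Delta)\mid W+\xi<x-d\big],\qquad R_\pm(x)=e^{\beta^2/2-\beta(x\mp\Delta)}\,\frac{\bar\Phi((\beta+d-x)/s)}{\bar\Phi((x+d)/s)}. \tag{7}$$
By convexity of $h$ and (4),
$$(\log R_\pm)'(x)=-\beta+\frac1s\Big[h\Big(\frac{\beta+d-x}s\Big)+h\Big(\frac{x+d}s\Big)\Big]\ge0 .$$
Moreover,
$$W=\beta+(W+\xi-\beta)/s^2+(\tau/s)Z, \tag{8}$$
with $Z$ standard normal and independent of $W+\xi$. So the conditional law of $W$ in (7) increases stochastically with $x$.

The operator in (7), which is one step of the reign chain, therefore preserves nondecreasing functions. Iterate it from a constant function. The likelihood-ratio order is closed under weak limits, so $\rho_\pm$ are nondecreasing.

*The mean.* By monotonicity, the normalised $\pi_\pm$ has mean at least $\beta\pm\Delta$. It remains to show that $\pi_+(1)\ge\pi_-(1)$. Run two reign chains from the same point with the same maps $\Psi$ and opposite signs. Let $g_k$ be the value of the copy currently of sign $+$, minus that of the other copy. Then $g_0=0$ and $g_{k+1}=2\Delta-c_kg_k$ with $c_k\in[0,1]$, so $g_k\in[0,2\Delta]$. Hence $\nu_+$ stochastically dominates $\nu_-$. The claim follows because $\pi_\pm(1)=\nu_\pm(1/q)/D$ and $1/q$ is increasing.

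*Tails.* The expectation in (7) increases to $\pi_\mp(1)\le1$ as $x\to\infty$, so $\rho_\pm\le R_\pm$. Let $d\ge1$. By item 1,
$$\frac{\beta^2}2-\beta x+\frac{(x+d)^2-(\beta+d-x)^2}{2s^2}=\frac{(2x-\beta)(2d-\tau^2\beta)}{2s^2}=O(d+|x|). \tag{9}$$
With $ce^{-z^2/2}/(1+|z|)\le\bar\Phi(z)\le e^{-z_+^2/2}$, this gives
$$\log\rho_\pm(x)\le\log R_\pm(x)\le C(d+|x|)+\frac{(x-\beta-d)_+^2}{2s^2}. \tag{10}$$
Since $s>1$, item 3 follows for $d\ge1$. For $d\le1$, $\beta$ is bounded and (5) gives $\pi_\pm(x)\le\varphi(x\mp\Delta)/\bar\Phi((x+1)/s)$, which suffices.

Finally, item 3, Eq. (5) and uniqueness show that $\pi$ is weakly continuous in $d$, with locally uniform Gaussian tails. So $H$ and $\mathcal E$ are continuous. □

## 5 Example of a sequential A/B testing problem

The experiment of Anonymous [2023] has $n=10$, $\sigma^2=10^{-1}$ and $\sigma_*^2=10^{-2}$, so $\varepsilon=2$. The table evaluates our formulas at this value. It reports no simulation, and it omits factors $m^{o(1)}$ from the powers of $m$.

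| $\kappa$ | Lifelong Error | Number of switches |
|---|---|---|
| $>1$ | positive limit | linear in $m$ |
| $1$ | $m^{-5/18}$ | $m^{1/6}$ |
| $5/6$ (best) | $m^{-5/17}$ | $m^{24/289}$ |
| $1/2$ | $m^{-1/5}$ | $m^{o(1)}$ |
| $1/4$ | between $m^{-81/461}$ and $m^{-5/81}$ | $\sim\log\log m/(2\log1.8)$ |

That paper describes the value of the retained treatment as converging. With $\kappa=1$, Theorem 2 shows that its running average in fact diverges like $\sigma_*\sqrt{(10/9)\log m}$. This is slow enough to resemble a plateau.

## 6 Related Work

BAYESELIM is due to Atsidakou et al. [2022]. Later work on Bayesian fixed-budget identification, such as Nguyen et al. [2024] and Huang et al. [2026], concerns a single task. Guarantees for learned or misspecified bandit priors [Kveton et al., 2021, Simchowitz et al., 2021, Anonymous, 2023] assume that the learner does not influence the tasks. Our chain is instead performative in the sense of Perdomo et al. [2020]. The roots of $\lambda H(d)=d$ are self-confirming beliefs, in the spirit of Esponda and Pouzo [2016].

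Incumbents also meet challengers in streaming bandits [Assadi and Wang, 2020], where a comparison may be prolonged, and in model replacement [Digalakis et al., 2025], where there is one challenger. The closest phenomenon that we know is the prestige bias model of Skinner [2020]. There, Bayesian evaluation of a population over repeated rounds can run away, with a transition in the precision of the examination. Our thresholds do not depend on the precision.

It is known that noisy comparisons can imitate thermal sampling [Ceperley and Dewing, 1999, Ball et al., 2003]. The leading relation $d\approx\beta\tau^2/2$ in Lemma 1 is the Gaussian shift in their acceptance rules. Lemma 1 adds an inequality for a hard threshold that holds at every margin and settles the critical case. Its proof uses standard ideas from total positivity [Karlin, 1968] and iterated random maps [Diaconis and Freedman, 1999]. The long reigns in Theorems 2 and 3 resemble aging in trap models [Bouchaud, 1992] and self-trapping by habit [Moran et al., 2020].

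## 7 Conclusion

When the winner stays, the learned prior acts as a margin that protects the incumbent. The margin grows without bound exactly when the prior variance is not overestimated, and the error falls fastest when that variance is somewhat underestimated. Our results are asymptotic, and they compare choices of $\kappa$ within one algorithm. They leave several directions open.

**Other labellings and more arms.** Our prior has one coordinate for incumbents and one for challengers. Attaching the coordinates to the families gives a different process, which we do not cover. With more arms, elimination also makes the sample sizes adaptive.

**Finite horizons.** We do not know how many tasks are needed before the exponents become visible. We also do not know whether the limit $d_\infty$ is deterministic when $\kappa>1$.

## A Detailed proofs

"Eventually" means almost surely for all large times. Gaussian tail bounds, Eq. (2) and the law of large numbers give, almost surely,
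$$|S_t|\le(s+o(1))L_t,\qquad \max_{u\le t}|X_u|\le(1+o(1))L_t,\qquad d_{t+1}=\frac\lambda t\sum_{u\le t}X_u+o(1),\qquad d_{t+1}-d_t=O\Big(\frac{L_t}t\Big). \tag{11}$$
Every reign ends. Otherwise $d_t$ would converge and $q_t$ would be bounded below, contradicting Lévy's lemma.

Except with probability $O(m^{-2})$, all of $|Y_u|,|\xi_u|,|\zeta_u|,|X_u|,|d_u|$ with $u\le2m$ are at most $CL_m$. We absorb this exceptional event into all failure probabilities.

Throughout, $\eta>0$ is a sufficiently small constant. Constants depend on it only when written $c_\eta$ or $C_\eta$.

### A.1 Main Lemmas

The first lemma gives the tails of the reign values in the frozen chain. Put $v=s^2/(1+s^2)$.

**Lemma 2** *Fix $0<y<1+\tau^{-2}$. As $d\to\infty$,*
$$\nu_\pm(x>d/\tau^2+yd)=e^{-y^2d^2/(2v)+o(d^2)},\qquad \nu_\pm(x<d/\tau^2-yd)\le e^{-y^2d^2/(2v)+o(d^2)}.$$

The second compares actual and frozen reigns. Let $I\subset[\sqrt m,2m]$ be an interval of tasks starting at $t$. Put $L=L_m$ and $k_0=\lceil L^4\rceil$. Let $d$ be either $d_t$ or a deterministic number of size $O(L)$. Reign $0$ is the one in progress at $t$, reign $k$ is created by the $k$-th switch in $I$, and $x_k$ is its value.

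**Lemma 3** *On an enlarged probability space there are variables $U_{k,j}$, $Z_k$ and $(\tilde x_k)_{k\ge k_0}$ with the following properties.*

1. *Given $\mathcal F_t$, the $U_{k,j}$ are i.i.d. uniform and independent of $(\tilde x_k)$. The $j$-th task $u$ of reign $k$ in $I$ is a switch exactly when $U_{k,j}\le q_u$.*
2. *The $Z_k$ are i.i.d. standard normal. At the $k$-th switch, $Y_u=S_u/s_u^2+(1-s_u^{-2})^{1/2}Z_k$.*
3. *Given $\mathcal F_t$, $\tilde x_k$ has the law $\nu_\pm$ for margin $d$ and the sign of reign $k$. The variables $\tilde x_k,\tilde x_{k+2k_0},\tilde x_{k+4k_0},\dots$ are i.i.d.*
4. *Except with probability $O(m^{-2})$, every reign $k\ge k_0$ satisfies $|x_k-\tilde x_k|\le C(\max_{u\in I}|d_u-d|+L/t)$.*

Except with probability $2k_0m^{-\eta^2}$, we have $|Z_k|\le\eta L$ for all $k\le k_0$. On that event, item 2 and (11) eventually give
$$x_k\le(1/s+2\eta)L\qquad(1\le k\le k_0). \tag{12}$$

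Now set $\alpha=\eta^2/4$ and cut time into blocks $[t_j,t_{j+1})$ with $t_{j+1}=t_j+\lceil t_j^{1-\alpha}\rceil$. Since $t_j\asymp j^{1/\alpha}$, events of probability $O(t_j^{-2\alpha})$ occur in only finitely many blocks.

For a block $B$ starting at $t$, write $\langle\cdot\rangle$ for the average over $B$. Put $L=L_t$ and $d=d_t$, and evaluate $\beta,\pi,H,\mathcal E$ at $d$. Define
$$\ell=(1-\eta)sL-d,\qquad \chi(x)=\min\{1,(\ell-x)_+\}.$$
Call $B$ *unsaturated* if $\ell\ge\beta+\eta^{1/3}L$, and *saturated* otherwise.

**Lemma 4** *Eventually, every block has the following properties.*

1. *No reign of value below $\ell$ occupies more than $t^{1-\eta}$ tasks of $B$.*
2. *$\langle X\rangle\ge\min\{\beta,\ell\}-C$.*
3. *If $B$ is unsaturated, then $\langle X\rangle\ge\beta-t^{-c_\eta}$, and both $\langle\chi(X)(X-H)\rangle$ and $\langle\chi(X)(e-\mathcal E)\rangle$ are $O(t^{-c_\eta})$.*
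4. *If $B$ is unsaturated, no reign of value above $\ell-2$ is created in $B$.*

**Lemma 5** *Almost surely, along the switches $u$, we have $X_{u+1}\le\max\{L_u/s,\ sL_u-d_u\}+o(L_u)$.*

### A.2 Proof of technical Lemmas

**Proof of Lemma 2.** We first show that, for large $d$,
$$\rho_\pm(x)\ge e^{-C_\eta d}\qquad\text{for }x\ge d/\tau^2+\eta d. \tag{13}$$
Let $0\le x\le\beta+d$. Under the conditioning in (7), Eq. (8) gives $W\le(x+d)/s^2+C+(\tau/s)Z$. Split the expectation at $Z=d^{2/3}$ and bound the upper part by (10), using $(x+d)/s^2\le\beta$ and $\tau^2/s^4<1$. This gives
$$\rho_\pm(x)\le e^{Cd}\rho_\mp\big((x+d)/s^2+2d^{2/3}\big)+e^{-cd^{4/3}}.$$
By item 3 of Lemma 1, $\pi(x\le\beta+d)\ge1/2$. So $\rho_\pm(\beta+d)\ge1/4$ for one of the signs. Apply the last display repeatedly from $x=\beta+d$. The points decrease geometrically to $d/\tau^2+O(d^{2/3})$. After $C_\eta$ steps, two consecutive points, one for each sign, lie below $d/\tau^2+\eta d$. Monotonicity of $\rho_\pm$ gives (13).

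Put $Q(x)=x^2/2+(\beta+d-x)_+^2/(2s^2)$. The bound $\rho_\pm\le R_\pm$ gives $q\pi_\pm\le e^{-Q(x)+\Delta|x|}$ everywhere. Eqs. (9) and (13) give $q\pi_\pm\ge e^{-Q(x)-C_\eta d}$ on $[d/\tau^2+\eta d,\beta+d]$.

The function $Q$ is convex. On $x\le\beta+d$ it equals $\min Q+(x-x_*)^2/(2v)$, where $x_*=(\beta+d)/(1+s^2)=d/\tau^2+O(1)$. Since $\eta$ is arbitrary, $\log D=\min Q+o(d^2)$. Integrating $\nu_\pm=Dq\pi_\pm$ gives both claims. □

**Proof of Lemma 3.** Generate the process from task $t$ using independent uniforms $U_{k,j},V_k$ and normals $Z_k$. Decide switches as in item 1. At the $k$-th switch, set $S_u=s_u\bar\Phi^{-1}(V_kq_u)$ and define $Y_u$ as in item 2. Draw all other variables from their conditional laws. This reproduces the law of the process.

To define $\tilde x_k$, take a fresh sample from the appropriate $\nu_\pm$ at index $k-k_0$. Apply to it the frozen maps (6) built from $(V_i,Z_i)$ for $k-k_0<i\le k$. This gives item 3.

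By item 3 of Lemma 1, $D=2/\pi(q)\le e^{CL^2}$. Since $\nu_\pm\le D\pi$, the first $2m$ fresh samples are all $O(L)$, except with probability $O(m^{-2})$. Replacing $s_u$ by $s$ changes a map by $O(L/t)$ along the actual path. So each switch multiplies the distance between the two paths by at most $s^{-2}$ and adds $O(|d_u-d|+L/t)$. As $s^{-2k_0}=o(1/m)$, item 4 follows. □

**Proof of Lemma 4.** Apply Lemma 3 with $m=t$ and $I=B$. On $B$ we have $|d_u-d|=O(Lt^{-\alpha})$, so $|x_k-\tilde x_k|=O(Lt^{-\alpha})$. Since $h(z)\le1+z_+$, the ratio $q_u/q(\tilde x_k)$ stays in $[e^{-\delta},e^{\delta}]$ during reign $k\ge k_0$, where $\delta=CL^2t^{-\alpha}$. If that reign ends in $B$, its length lies between $G_k^-$ and $G_k^+$, where
$$G_k^\pm=\min\{j:U_{k,j}\le e^{\mp\delta}q(\tilde x_k)\}.$$

*Item 1.* Put $M=\lfloor t^{1-\eta}\rfloor$. We have $q(\ell)\ge t^{-(1-\eta)^2}/(CL)$, so $Mq(\ell)$ exceeds a positive power of $t$. Except with probability $O(t^{-2})$, each row $U_{k,\cdot}$ with $k\le|B|$ has an entry below $q(\ell)/2$ among its first $M$. This proves item 1. It also gives $G_k^\pm\le M$ whenever $\tilde x_k<\ell$.

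*Averaging below $\ell$.* Let $e(x)$ be the error probability of the frozen chain at $x$. It is Lipschitz, and $e_u=e(X_u)+O(Lt^{-\alpha})$ on $B$, because $Y$ and $S$ have bounded densities. Let $f$ be any of $\chi(x)$, $\chi(x)(x+2L)_+$ and $\chi(x)e(x)$. Each is nonnegative, vanishes above $\ell$, and has supremum and Lipschitz constant $O(L)$.

Given $\mathcal F_t$, the variables $f(\tilde x_k)\min\{G_k^\pm,M\}$ lie in $[0,M']$ with $M'=CLM$. They are i.i.d. along each residue class of $k$ modulo $2k_0$. Their mean is $(1+O(\delta))D\pi_+(f)$ or $(1+O(\delta))D\pi_-(f)$, according to the sign of the reign.

For i.i.d. variables in $[0,M']$ with mean $\mu$ and partial sums $\Sigma_i$, the two processes $\exp(\pm\delta(\Sigma_i-(1\pm\delta)i\mu)/M')$ are supermartingales. By Ville's inequality, except with probability $2e^{-L^4}$,
$$|\Sigma_i-i\mu|\le\delta i\mu+M'L^4/\delta\qquad\text{for all }i.$$
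Let $n_B$ be the number of reigns of index at least $k_0$ that end in $B$, and put $A=n_BD/(2|B|)$. Sum the last bound over the residue classes. By item 1, the first $k_0$ reigns and the last one contribute $O(k_0M')$ to $\sum_{u\in B}f(X_u)$. Replacing $x_k$ by $\tilde x_k$ costs $O(\delta|B|)$. Since $\langle f(X)\rangle=O(L)$, we obtain, for all three functions,
$$\langle f(X)\rangle=A\,\pi(f)+O(t^{-\alpha/2}). \tag{14}$$

*Item 2.* Let $x_\chi=\pi(x\chi)/\pi(\chi)$. By Lemma 1, $\pi$ dominates $\mathcal N(\beta-\Delta,1)$ in likelihood ratio, and weighting by $\chi$ preserves this order. So $x_\chi$ is at least the mean of that Gaussian conditioned to lie below $\ell-1$. Hence $\min\{\beta,\ell\}-C\le x_\chi\le\ell$.

Eventually $X_u\ge-2L$, so (14) gives $\langle\chi(X)(X-x_\chi)\rangle\ge-t^{-c_\eta}$. Also $X>\ell-1$ wherever $\chi(X)<1$. Therefore
$$\langle X\rangle\ge\min\{x_\chi,\ell-1\}-t^{-c_\eta}. \tag{15}$$

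*Item 3.* In an unsaturated block, item 3 of Lemma 1 gives
$$\int_{\{x>\ell-3\}\cup\{x<-2L\}}(1+|x|)\,d\pi\le t^{-c\eta^{2/3}}.$$
Thus $x_\chi=H+O(t^{-c_\eta})$, and (14) with $f=\chi$ gives $A\le2$. The claims follow from (14), (15) and $H\ge\beta$.

*Item 4.* Here $D\le4/q(\ell)\le|B|$ and $A\le2$. So at most $n_B+1\le5|B|/D$ reigns of index at least $k_0$ are created in $B$. The probability that one of the first $5|B|/D$ variables $\tilde x_k$ exceeds $\ell-3$ is at most
$$5|B|\,q(\ell-3)\,\pi(x>\ell-3)\le t^{2\eta-c\eta^{2/3}}\le t^{-\eta}.$$
For the earlier reigns, $\tau^2\beta\ge d$ gives $s^2\ell=\ell+\tau^2\ell\ge(1-\eta)sL+\tau^2\eta^{1/3}L$. For small $\eta$, the bound (12) is therefore below $\ell-2$. □

**Proof of Lemma 5.** In a block, put $y=\max\{L/s,sL-d\}$. Consider the first switch $u$ of the block with $Y_u>y+\eta L$ and $S_u\le(s+\eta)L$, if there is one. Given $\mathcal F_u$ and such a value of $S_u$, the variable $Y_u$ is Gaussian with mean at most $y+\eta L$ and variance at most one.

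For $z,z'\ge0$ we have $\bar\Phi(z+z')/\bar\Phi(z)\le e^{-z'^2/2}$. So this switch has $Y_u>y+2\eta L$ with probability at most $t^{-\eta^2}$, and this happens in only finitely many blocks.

After this switch, the right side of (1) exceeds $(s+\eta/2)L$ for the rest of the block. By (11), eventually no further switch occurs in the block, and the condition on $S_u$ is automatic. So every new value is at most $y+2\eta L+\Delta$. Let $\eta\to0$. □

### A.3 Proof of Theorem 1

By (2), eventually
$$d_{t_{j+1}}=d_{t_j}+w_j\big(\lambda\langle X\rangle-d_{t_j}+O(t_j^{-1/4})\big),\qquad w_j=\frac{t_{j+1}-t_j}{t_q+t_{j+1}-1}. \tag{16}$$
We call $\lambda\langle X\rangle-d$ the *drift*. The margin changes by $o(1)$ within a block.

**The case $\kappa\le1$.** Put $b=\lambda a$, so that $a+b=s$. We show that
$$\liminf_{t\to\infty}d_t/L_t\ge b. \tag{17}$$
Fix $0<b'<b$, take $\eta$ small, and consider a block with $d\le b'L$. By Lemma 1, the function $\lambda\beta(d)-d$ is positive and continuous, and it tends to infinity as $d\to-\infty$.

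Suppose first that $\kappa=1$. Then $\beta+d\le(1+1/\lambda)b'L+C$ and $(1+1/\lambda)b=s$, so the block is unsaturated. As $d\to\infty$, we have $\lambda\beta(d)-d\sim\tau^2/d$. By item 3 of Lemma 4, the drift is at least $(\tau^2-o(1))/(b'L)$. Since $b=\tau^2s/(2+\tau^2)<\tau$, it exceeds $(1+c)b'/L$.

Suppose next that $\kappa<1$. Then $\lambda\beta(d)-d\ge c$ for all $d$. If $d\le\eta L$, the block is unsaturated and the drift is at least $c/2$. If $\eta L<d\le b'L$, item 2 of Lemma 4 bounds the drift below by
$$L\min\{(1/\kappa-1)\eta,\ \lambda(1-\eta)s-(1+\lambda)b'\}-C,$$
which tends to infinity.

Across a block, $L$ grows by $(1+o(1))w_j/L$. In both cases, then, $d-b'L$ increases by at least a fixed positive multiple of $w_j/L$ whenever it is negative. These amounts have an infinite sum, so $\liminf(d_t-b'L_t)\ge0$. This proves (17). The convergence $\mathcal{LE}_m\to0$ follows from Theorems 2 and 3, which we derive from (17) below.

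**The case $\kappa>1$.** If $d\le0$, the block is unsaturated and the drift is at least $c$. So $\liminf d_t\ge0$. Let $\bar b=\limsup d_t/L_t\in[0,\infty)$ and $\bar x=2\bar b/\tau^2$. By Lemma 1, both $\beta$ and $H$ are at most $(\bar x+o(1))L$. We claim that eventually
$$\langle X\rangle\le(\bar x+C\eta^{1/3})L. \tag{18}$$
Split $X=\chi(X)X+(1-\chi(X))X$. In an unsaturated block, $\langle\chi(X)X\rangle=H\langle\chi(X)\rangle+o(1)$. In a saturated block, $\chi(X)X\le\chi(X)\ell\le\chi(X)(\beta+\eta^{1/3}L)$.

For the second part, consider a reign created in an unsaturated block. Its value is at most $\ell-2$, and $\ell$ changes by $o(1)$ between consecutive blocks. By item 1 of Lemma 4, the reign ends in that block or the next, and $\chi=1$ throughout it.

So eventually $\chi(X)<1$ only during reigns created in saturated blocks. In such a block, $sL-d\le\beta+C\eta^{1/3}L$. Because $d\le\tau^2\beta$, this also gives $L/s\le\beta+C\eta^{1/3}L$. Lemma 5 then bounds the value of the reign by $(\bar x+C\eta^{1/3})L$, which proves (18).

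Letting $\eta\to0$ in (18) and using (11) gives $\bar b\le\lambda\bar x=\bar b/\kappa$. Hence $\bar b=0$.

Now take $\eta$ small, with $(1-\eta)s>1$. Eventually every block is unsaturated, and $\chi(X_u)=1$ by (11). With $g(d)=\lambda H(d)-d$, Eq. (16) and Lemma 4 give
$$d_{t_{j+1}}=d_{t_j}+w_jg(d_{t_j})+O(w_jt_j^{-c_\eta}).$$
Since $w_j\asymp1/j$, the errors are summable and $\sum w_j=\infty$. The function $g$ is continuous, is positive on $(-\infty,0]$, and tends to $-\infty$ at $+\infty$. So the margins are bounded.

If they did not converge, they would cross some interval infinitely often in both directions. On a subinterval, $g$ is everywhere nonnegative or everywhere nonpositive. Each crossing against that sign would use a fixed amount of the summable errors, which is impossible. Thus $d_t\to d_\infty$, and $\sum w_j=\infty$ forces $g(d_\infty)=0$.

Item 3 of Lemma 4 gives $\mathcal{LE}_m\to\mathcal E(d_\infty)$. The roots of $g$ form a compact set, on which $\mathcal E\ge c$. □

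The same argument with $f=\chi q$ in (14) gives $N_m/m\to\pi(q)>0$ at the margin $d_\infty$, as listed in Section 5.

For Remark 1, note that every root satisfies $\kappa d\ge\tau^2\beta(d)/2$. By item 1 of Lemma 1, as $\kappa\downarrow1$ this forces $d\to\infty$ and $(\kappa-1)d^2\ge\tau^2-o(1)$. Since $\pi$ dominates $\mathcal N(\beta-\Delta,1)$, we get $\mathcal E(d)\le\pi(\bar\Phi+q)\le e^{-(1+o(1))d^2/\tau^4}$, which is the stated bound.

### A.4 Proof of Theorem 2

*Values.* Since $\kappa\ge1/2$, we have $a\ge1/s$. Lemma 5 and (17) give $\max_{t\le m}X_t\le(a+o(1))L_m$. Eqs. (11) and (17) give the matching lower bound for the average. Hence
$$\frac1m\sum_{t\le m}X_t\sim\max_{t\le m}X_t\sim aL_m,\qquad d_m\sim bL_m. \tag{19}$$
Put $y_0=b/\tau^2=a/(2\kappa)$. Direct substitution gives
$$\omega=(a-y_0)^2/v,\qquad 1-\gamma=\omega+\tau^2y_0^2 .$$
Both $N_m$ and $m\mathcal{LE}_m$ are nondecreasing, so we may restrict $m$ to powers of two. Polynomially small failure probabilities are then summable.

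*Switches.* Apply Lemma 3 with $I=[m^{1-\eta},m]$ and $d=bL$. Eventually $|x_k-\tilde x_k|\le(C_1-1)\eta L$ for $k\ge k_0$, for some constant $C_1$. By Lemma 2,
$$\nu_\pm(x>yL)=m^{-(y-y_0)^2/v+o(1)}\qquad(y_0<y<2y_0+b).$$
Note that $y_0\le a\le2y_0$.

By independence along a residue class, one of the first $m^{\omega+C\eta}$ variables $\tilde x_k$ exceeds $(a+C_1\eta)L$, except with probability $O(m^{-2})$. By (19), the corresponding reign cannot be created in $I$. So $I$ eventually contains at most $m^{\omega+C\eta}$ switches. Summing over dyadic intervals gives $N_m\le m^{\omega+o(1)}$. This settles $N_m$ for $\kappa=1/2$, where $\omega=0$.

Let $\kappa>1/2$, so that $a>1/s$ and $a>y_0$. By (19), a reign of value $(a+o(1))L$ is created in $I$. By (12) its index exceeds $k_0$, so its $\tilde x_k$ exceeds $(a-C_1\eta)L$. By a union bound, none of the first $n_*=m^{\omega-C\eta}$ variables $\tilde x_k$ is that large, except with probability $m^{-\eta}$. So $I$ eventually contains at least $n_*$ switches, and $N_m=m^{\omega+o(1)}$.

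*Upper bound on the error.* For $d\ge0$, the maximum of $(x+d)_+^2/(2s^2)-x_+^2/2$ over $x$ is $d^2/(2\tau^2)$. So (3) and (19) give $e_t\le q_t\,t^{\tau^2y_0^2+o(1)}$. By Lévy's lemma, $\sum_{t\le m}q_t\sim N_m$. Therefore $m\mathcal{LE}_m\le m^{1-\gamma+o(1)}$.

*Lower bound on the error.* If $\kappa=1/2$, then $\gamma=a^2$. By (19), all but $o(m)$ of the first $m$ tasks have $0\le X_t\le(a+o(1))L_m$. Eq. (3) gives the bound.

Let $\kappa>1/2$. By Lemma 2 and Markov's inequality, eventually at least half of the first $n_*$ variables $\tilde x_k$ lie within $\eta L$ of $y_0L$. Call task $t$ *typical* if $|X_t-y_0L_t|\le C\eta L_t$. For a suitable $C$, at least $n_*/3$ switches up to time $m$ occur at typical tasks. By Lévy's lemma, the sum of $q_t$ over typical $t\le m$ is at least $n_*/4$.

The tasks $t\le m^{1-\sqrt\eta}$ contribute at most $m^{\omega(1-\sqrt\eta)+o(1)}=o(n_*)$ to this sum. At a typical task, (3) and $y_0+b=s^2y_0$ give $e_t\ge q_t\,t^{\tau^2y_0^2-C\eta}$. Hence $m\mathcal{LE}_m\ge m^{1-\gamma-C\sqrt\eta}$. Let $\eta\to0$. □

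### A.5 Proof of Theorem 3

Now $a<1/s$ and $y_0=b/\tau^2>a$.

*Switches are rare.* Apply Lemma 3 to $I=[m,2m]$ for dyadic $m$. Eventually $|Z_k|\le\eta L$ for $k\le k_0$. Then (1) and (17) give
$$x_k\ge(x_{k-1}+bL)/s^2-2\eta L\qquad(1\le k\le k_0).$$
If reign $k_0$ is created in $I$, its value is therefore at least $(y_0-C\eta)L>(a+\eta)L$. By (11) and (17), no further switch then occurs in $I$. Summing over dyadic intervals gives $N_m=O(L_m^6)$, and Lévy's lemma gives $\sum_{t\le m}q_t=O(L_m^6)$.

The normals $Z_k$, now numbered over the whole chain, are $O(\sqrt{\log k})$. So the one used at a switch $T$ is $o(L_T)$.

*Long reigns.* Call a reign *long* if it ends at a task $T$ and has length at least $T/L_T^7$. There are infinitely many long reigns, since $N_m=O(L_m^6)$.

By (11), $q_t$ varies by a factor $1+o(1)$ over the last $T/L_T^7$ tasks of a long reign. Hence $q_T=O(L_T^{13}/T)$. Together with (1) and (11), this gives
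$$S_T\sim X_T+d_T\sim sL_T. \tag{20}$$
By item 2 of Lemma 3, the next reign has value $x\sim L_T/s$.

If that reign ends at $T'$, then (1), (11) and (17) give $x\le(a+o(1))L_{T'}$. Thus $T'\ge T^{r^2-o(1)}$. So this reign is long too, and $d_{T'}\sim\lambda x$ by (11). Applying (20) at $T'$ gives $x\sim aL_{T'}$.

By induction, all late reigns are long. If $T_k$ is the $k$-th switch and $x_k$ is the value it installs, then
$$x_k\sim L_{T_k}/s,\qquad \log T_{k+1}\sim r^2\log T_k .$$
So $x_{k+1}/x_k\to r$ and $N_m\sim\log\log m/(2\log r)$. Since $x_{k+1}-x_k\to\infty$, all late switches are correct.

*The error.* By (3), each task of reign $k$ contributes $T_k^{-1/s^2+o(1)}$, apart from the terms $q_t$, whose sum is polylogarithmic. The earlier reigns contribute $T_k^{1-a^2+o(1)}$ in total. For $m=T_k^p\in(T_k,T_{k+1}]$, this gives
$$\frac{-\log\mathcal{LE}_m}{\log m}=\min\Big\{1-\frac{1-a^2}p,\ \frac1{s^2p}\Big\}+o(1).$$
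On $1\le p\le r^2$, the minimum on the right is smallest at the two endpoints, where it equals $a^2$. It is largest at $p=1-a^2+s^{-2}$, where it equals $1/(1+s^2(1-a^2))$. □
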